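\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\VoC}{\mathrm{VoC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Time Consistency and the Computational Limit of\\ Preference Inference in Sequential Decision-Making}
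\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robo-advisor has to learn a client's utility and time preference from her past decisions. We determine how well her behavior can be learned in polynomial time, in a finite-horizon entropy-regularized Markov decision process with known dynamics and a bounded utility that is linear in known features. The answer is her \emph{value of commitment}, the welfare she loses by not following her best initial plan. We give an algorithm that does not know the discounting scheme and whose prediction error, in discounted relative entropy, is asymptotically at most this value. For a time-consistent client the value is zero. In that case $N$ independent trajectories give error $O(\log N/N)$ from any initialization, and under two non-degeneracy conditions the utility and the whole discounting scheme are recovered.

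Conversely, fix any time-inconsistent discounting rule with rational weights, a naive or sophisticated client, and $\eta>0$. If learning with errors is hard, then in the worst case over environments no polynomial-time algorithm has prediction error below $1-\eta$ times the value of commitment. For statistical query algorithms this holds unconditionally. The bound applies even when the discounting rule is known and the utility is an increasing concave function of consumption. In this worst-case sense, behavior can be learned efficiently exactly when time preference is consistent.
\end{abstract}

\section{Introduction}

A robo-advisor can tailor its advice only after it has learned how the client values outcomes and how she weighs the present against the future. Cao, Wu and Xu \cite{CWX} proposed to infer both from her past decisions. In a continuous-time consumption and investment model, they gave conditions under which the optimal policy identifies the utilities and a time-varying discounting scheme. For computation they turned to an entropy-regularized Markov decision process (MDP) with exponential discounting. There they showed that the true parameter is a stationary point of the likelihood, with a negative semi-definite Hessian.

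This leaves open whether preferences can actually be found. The guarantee is local, and the likelihood can have false local maxima (Example \ref{ex:mle}). Moreover, non-exponential discounting describes two different kinds of client. One attaches extra weight to fixed dates, such as the year when tuition is due, and carries out the plans she makes. The other discounts by delay, for instance hyperbolically, and her later selves depart from her plans. The same distinction arises in consumer credit, in health behavior, and whenever a machine learns from human demonstrations. We show that it decides whether efficient inference is possible.

\paragraph{Framework, results, and contributions.}
We use a finite entropy-regularized MDP with $T$ dates, known dynamics, and a utility that is linear in $d$ known features. The inference agent observes $N$ independent complete trajectories. It knows bounds on the utility and on the effective horizon, and nothing else about the client. The state space may be very large, provided that planning from one initial state is tractable. Let $\Err$ be the discounted relative entropy between the client's policy and the estimated one. Let $\VoC$ be the client's value of commitment.

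\begin{enumerate}
\item \emph{An efficient algorithm attains the value of commitment.} For every client, every initialization and every $\delta\in(0,1]$, Algorithm \ref{alg} returns a policy with
\[
\E[\Err+\Reg]\le(1+2\delta)\,\VoC+O\Big(\frac{Td\,\log(NT)}{\delta N}\Big).
\]
Here $\Reg$ is the welfare loss of that policy under the client's initial preference. The constant depends on the two bounds and the number of actions, and not on the number of states (Theorem \ref{thm:upper}).

\item \emph{Consistent preferences are recovered globally.} A time-consistent client has $\VoC=0$, whatever her discounting scheme. Under two non-degeneracy conditions, her utility and scheme are recovered with mean squared error $O(\log N/N)$ (Theorem \ref{thm:recovery}). The algorithm searches among date-dependent utilities. Without such an enlargement the problem is NP-hard in general (Proposition \ref{prop:np}).

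\item \emph{The value of commitment cannot be beaten.} Fix any time-inconsistent rule with rational weights, a naive or sophisticated client, and $\eta>0$. There are instances with $\VoC$ bounded away from zero on which every polynomial-time algorithm has $\Err\ge(1-\eta)\VoC$ on average, provided that learning with errors (LWE) is hard. For statistical query algorithms no assumption is needed (Theorem \ref{thm:lower}).
\end{enumerate}

Under LWE, the best constant in front of $\VoC$ is therefore exactly $1$ for each such rule (Corollary \ref{cor:main}). The obstacle is computational, since polynomially many trajectories suffice for an exponential-time method on the hard instances. Its source is that an inconsistent client responds to options she never takes. A naive client pays for plans she will abandon, and a sophisticated client avoids contracts that would tempt her. The hard environments are constructed for this purpose, and we make no claim about a particular model such as Merton's problem.

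\paragraph{Related literature and comparisons.} The results touch five lines of work.

\medskip
\noindent\underline{Utility inference.} Dybvig and Rogers \cite{DR} and Cox, Hobson and Ob{\l}\'oj \cite{CHO} recover utilities from optimal wealth, consumption and investment. The joint inference of utility and time preference, and the entropy-regularized formulation used here, come from \cite{CWX}. Our guarantee is global, holds for finite samples, and allows a general scheme.

\medskip
\noindent\underline{Inverse optimal control.} When discounting is known, maximum causal entropy inverse reinforcement learning (IRL) is a convex problem for linear rewards \cite{Ziebart}. Convergence is analyzed in \cite{Zeng,Renard}, and Schlaginhaufen and Kamgarpour \cite{SK} prove fast statistical rates. For a known scheme, the leading term of our upper bound already follows from this convexity. Unknown discounting is treated in \cite{Schultheis,Yao}, but we know of no polynomial global guarantee for an unknown general scheme.

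Without entropy, one can match a demonstrator's welfare for a whole class of rewards \cite{AN,SS}. Online learning solves the related inverse linear optimization problem \cite{BPS}. Sakaue et al.\ \cite{Sakaue} do so with the online Newton step of \cite{HAK} and a self-bounding argument, and our convergence proof follows their pattern. The use of a non-gradient update for a non-convex model recalls the Isotron \cite{KS09}. The new ingredient is Proposition \ref{prop:field}. It handles the fact that the unknown discount weights multiply the client's entropy, which is not observed.

\medskip
\noindent\underline{Identifiability in IRL.} Potential shaping \cite{NHR} is the basic obstruction to identifying a reward; see \cite{CCS} for the entropy-regularized case. Our first non-degeneracy condition excludes it. Rank constraints on time-varying rewards are studied in \cite{Shehab}. Our bounds on prediction and welfare need no identifiability.

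\medskip
\noindent\underline{Time inconsistency.} Committed, naive and sophisticated behavior go back to Strotz \cite{Strotz} and Pollak \cite{Pollak}. Evans et al.\ \cite{Evans} apply Bayesian inference to such agents. Abbring et al.\ \cite{ADI} and Skalse and Abate \cite{SA} study what their policies identify. These works do not address the complexity of inference. Our construction for the naive client is modeled on the unused gym membership of \cite{DM}.

\medskip
\noindent\underline{Hardness of learning.} We use three known devices: the passage from public-key encryption to hardness of learning \cite{KV}, the description of lattice decryption by quadratic inequalities \cite{KSh}, and the orthogonality bound for statistical queries \cite{Kearns,BFJKMR}. Computational barriers for misspecified imitation learning appear in \cite{Rohatgi}. Our hard instances are correctly specified. What is new is that any time inconsistency can hide a decryption rule, and that the resulting error matches the value of commitment.

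\section{Discrete-time Framework}\label{sec:framework}

\paragraph{Environment.} The dates are $t=0,\dots,T-1$. The state space $\calS$ is finite, the initial state has law $\mu$, and the actions available at $s$ form a subset $\calA(s)$ of a finite set $\calA$. The transition kernel is $P$, and we write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. A policy $\pi=(\pi_t)$ is Markov and gives every available action positive probability. It generates a trajectory $\tau=(s_t,a_t)_{t<T}$, with expectation $\E_\pi$.

\paragraph{Client's utility.} The client's utility is $\ip{\bar\theta}{\phi(s,a)}$. The features $\phi(s,a)\in\R^d$ are known and satisfy $\|\phi\|_1\le1$. The parameter satisfies $\|\bar\theta\|_\infty\le B$, with $B\ge1$. If a reward $R(s,a)$ takes $d$ values and $\phi$ indicates which one, this covers every utility $U(R(s,a))$ with $|U|\le B$.

\paragraph{General discounting.} A \emph{discount kernel} is a family $D(t,k)>0$, $t\le k$, with $D(t,t)=1$. The client at date $t$, called self $t$, ranks policies by
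\[
J_t(s,\pi)=\E_\pi\Big[\sum_{k\ge t}D(t,k)\big(\ip{\bar\theta}{\phi(s_k,a_k)}-\log\pi_k(a_k|s_k)\big)\,\Big|\,s_t=s\Big].
\]
We denote her actual policy by $\bar\pi$ and consider three types.
\begin{itemize}
\item A \emph{committed} client follows the maximizer of $J_0$.
\item A \emph{naive} client uses at date $t$ the first step of the maximizer of $J_t$.
\item A \emph{sophisticated} client chooses $\bar\pi_t$ to maximize $J_t$, given $\bar\pi_{t+1},\dots,\bar\pi_{T-1}$.
\end{itemize}
The kernel is \emph{time consistent} if $D(t,k)=D(0,k)/D(0,t)$ for all $t\le k$. The three types then coincide. A calendar-time scheme as in \cite{CWX} has $D(t,k)=\beta_k/\beta_t$, so it is time consistent in this sense although it need not be stationary. For $T\ge3$, hyperbolic discounting is not time consistent, and neither is quasi-hyperbolic discounting with present bias.

\paragraph{The inference problem.} Fix a bound $\Lambda\ge1$ on the effective horizon and put $p=T(d+1)$. Let $\calW\subset\R^p$ be the polytope of weights $w=(\beta_t,m_t)_{t<T}$, with $m_t\in\R^d$, such that
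\[
\beta_t\ge0,\qquad \sum_t\beta_t=1,\qquad \sum_{k\ge t}\beta_k\le\Lambda\beta_t,\qquad \|m_t\|_\infty\le B\beta_t .
\]
We call $w$ \emph{separable} if $m_t=\beta_t\theta$ for a single $\theta$. The client's \emph{initial preference} is the separable vector $\bar w$ with $\bar\beta_t\propto D(0,t)$ and $\bar m_t=\bar\beta_t\bar\theta$. We assume $\bar w\in\calW$. For $w\in\calW$ define
\begin{align*}
J_w(\pi)&=\E_\pi\sum_t\big(\ip{m_t}{\phi(s_t,a_t)}-\beta_t\log\pi_t(a_t|s_t)\big),\\
\Reg_w(\pi)&=\max_{\pi'}J_w(\pi')-J_w(\pi),\\
\Err_w(\pi)&=\sum_t\beta_t\,\E_{\bar\pi}\KL\big(\bar\pi_t(\cdot|s_t)\,\|\,\pi_t(\cdot|s_t)\big).
\end{align*}
The \emph{prediction error} of $\pi$ is $\Err_{\bar w}(\pi)$. The \emph{value of commitment} is
\[
\VoC=\Reg_{\bar w}(\bar\pi).
\]
It vanishes if the client is committed or her kernel is time consistent.

The inference agent knows the environment, $B$ and $\Lambda$, and observes independent trajectories of $\bar\pi$. It returns a procedure for evaluating a policy. The \emph{size} of an instance is the maximum of $T,d,B,\Lambda,|\calA|$ and the time needed to sample an initial state and list the part of the MDP reachable from it. Polynomial time refers to this size, both for the inference and for the returned procedure. A \emph{statistical query} algorithm \cite{Kearns} sees the data only through expectations $\E_{\bar\pi}\varphi(\tau)$, for functions $|\varphi|\le1$ of its choice, each reported within a given tolerance.

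\subsection{Preliminary Analysis}

Put $L_0=2B+\log|\calA|$ and $L=\Lambda L_0\ge2$. For $w\in\calW$ set $V^w_T=0$ and
\[
Q^w_t=\ip{m_t}{\phi}+PV^w_{t+1},\qquad V^w_t(s)=\beta_t\log\sum_{a\in\calA(s)}e^{Q^w_t(s,a)/\beta_t},\qquad \pi^w_t=e^{(Q^w_t-V^w_t)/\beta_t}.
\]
If $\beta_t=0$, all weights from date $t$ on vanish, and we take $V^w_t=0$ and $\pi^w_t$ uniform. In either case the soft Bellman equation
\begin{equation}\label{eq:bellman}
\ip{m_t}{\phi(s,a)}-\beta_t\log\pi^w_t(a|s)+PV^w_{t+1}(s,a)-V^w_t(s)=0
\end{equation}
holds for every $(s,a)$.

Given a policy $\pi$, let $\psi^\pi_t(s,a)\in\R^p$ have $t$-th block $(-\log\pi_t(a|s),\phi(s,a))$ and all other blocks zero. The corresponding vector-valued value and advantage are
\[
\Psi^\pi_t(s)=\E_\pi\Big[\sum_{k\ge t}\psi^\pi_k(s_k,a_k)\,\Big|\,s_t=s\Big],\qquad
A^\pi_t(s,a)=\psi^\pi_t(s,a)+P\Psi^\pi_{t+1}(s,a)-\Psi^\pi_t(s),
\]
with $\Psi^\pi_T=0$. The next lemma is a regularized form of the performance difference identity \cite{KL02}.

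\begin{lemma}\label{lem:gap}
Let $w\in\calW$ and let $\pi$ be a policy. Put $b_t=\sum_{k\ge t}\beta_k$ and $G_t=V^w_t-\ip{w}{\Psi^\pi_t}$. Then
\begin{equation}\label{eq:adv}
\ip{w}{A^\pi_t(s,a)}=\beta_t\log\frac{\pi^w_t(a|s)}{\pi_t(a|s)}+G_t(s)-PG_{t+1}(s,a).
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item $\pi^w$ maximizes $J_w$, $\ip{w}{A^{\pi^w}_t}=0$, and $\pi^w_t\ge e^{-L}$;
\item $\E\,G_0(s_0)=\Reg_w(\pi)$, and $\Reg_w(\bar\pi)=\Err_w(\pi^w)$;
\item $0\le G_t\le L_0b_t$, and $\sum_t\E_\pi G_t(s_t)^2\le L\,\Reg_w(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substitute $\ip{w}{\Psi^\pi_t}=V^w_t-G_t$ in the definition of $A^\pi_t$ and use \eqref{eq:bellman}. This gives \eqref{eq:adv}. Its left side has mean zero under $a\sim\pi_t(\cdot|s)$, so by backward induction
\begin{equation}\label{eq:G}
G_t(s)=\E_\pi\Big[\sum_{k\ge t}\beta_k\KL\big(\pi_k(\cdot|s_k)\,\|\,\pi^w_k(\cdot|s_k)\big)\,\Big|\,s_t=s\Big].
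\end{equation}
Thus $G_t\ge0$, with equality for $\pi=\pi^w$. This proves (ii) and the first two claims in (i).

The value of any policy from date $t$ lies in $[-Bb_t,(B+\log|\calA|)b_t]$, and $Q^w_t\ge-Bb_t$. Hence both $G_t$ and $V^w_t-Q^w_t$ are at most $L_0b_t\le L\beta_t$, which gives $\pi^w_t\ge e^{-L}$. Finally, \eqref{eq:G} implies $\E_\pi G_t(s_t)\le\E\,G_0(s_0)$. Therefore $\sum_t\E_\pi G_t(s_t)^2\le\sum_tL\beta_t\Reg_w(\pi)=L\,\Reg_w(\pi)$.
\end{proof}

By (ii), the value of commitment is also the prediction error of the client's own best initial plan. We need two standard inequalities as well.

\begin{lemma}\label{lem:ineq}
Let $\nu,\nu'$ be laws on a finite set.
\begin{enumerate}[(i)]
\item If $\nu>0$ and $\nu'\ge e^{-L}$, then $\E_\nu\log^2(\nu/\nu')\le2L\,\KL(\nu\|\nu')$.
\item If $0\le f\le M$, then $\E_\nu f\le2\E_{\nu'}f+2M\,\KL(\nu\|\nu')$.
\end{enumerate}
\end{lemma}

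\begin{proof}
For real $y$ we have $y^2\le(2+y_+)(e^{-y}-1+y)$. This is Taylor's inequality when $y\le0$, and is equivalent to $\tanh(y/2)\le y/2$ when $y\ge0$. Take $y=\log(\nu/\nu')\le L$, integrate, and use $2+L\le2L$ to get (i). For (ii), the triangle inequality gives $\sqrt{\E_\nu f}\le\sqrt{\E_{\nu'}f}+\sqrt M\,\|\sqrt\nu-\sqrt{\nu'}\|_2$, and $\|\sqrt\nu-\sqrt{\nu'}\|_2^2\le\KL(\nu\|\nu')$.
\end{proof}

\section{Inference under an Unknown Discounting Scheme}\label{sec:upper}

\subsection{Landscape Analysis}

Gradient ascent on the likelihood can fail even for exponential discounting and a known utility.

\begin{example}\label{ex:mle}
The client makes one choice, at date $0$, between two deterministic streams. Their utilities differ by $1,-4,4$ at dates $1,2,3$ and agree otherwise. Under discount factor $\rho$ the log-odds of her choice are $\rho(1-2\rho)^2$. Let the true factor be $0.9$, with log-odds $0.576$. The expected log-likelihood is strictly increasing in the log-odds below this value. The log-odds have a strict local maximum $2/27$ at $\rho=1/6$, so the likelihood has a false local maximum there.
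\end{example}

We replace the gradient by the direction
\[
Z(w,\tau)=\sum_tA^{\pi^w}_t(s_t,a_t).
\]
Each block of each term has $\ell_1$ norm at most $L+2$, so
\begin{equation}\label{eq:norms}
\|Z(w,\tau)\|_2\le2T^2L .
\end{equation}
Also $\|w\|_2^2\le2dB^2$ on $\calW$, so the squared diameter of $\calW$ is at most $8dB^2$.

By telescoping, $\E_{\bar\pi}Z=(\E_{\bar\pi}-\E_{\pi^w})\sum_t\psi^{\pi^w}_t$. Its $m_t$-component is the usual difference of mean features. Its $\beta_t$-component is the log-loss of the model on the client's actions at date $t$, minus the model's own entropy at that date. The log-loss stands in for the client's unobserved entropy. The following result shows that the bias from this substitution is exactly the prediction error, and has the favorable sign.

\begin{proposition}[Global landscape]\label{prop:field}
Let $\bar\pi$ be any policy and let $w,\bar w$ be any elements of $\calW$. Put
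\[
\calE(w)=\Err_{\bar w}(\pi^w)+\Reg_{\bar w}(\pi^w),\qquad \mathsf V=\Reg_{\bar w}(\bar\pi),\qquad X=\ip{\bar w-w}{Z(w,\tau)} .
\]
Then
\[
\E_{\bar\pi}X=\calE(w)-\mathsf V,\qquad \E_{\bar\pi}X^2\le8L^2\big(\calE(w)+\mathsf V\big).
\]
\end{proposition}

Hence the mean of $Z$ makes an acute angle with $\bar w-w$ at every point where $\calE(w)>\mathsf V$, however far that point is from $\bar w$.

\begin{proof}
Write $\pi=\pi^w$ and $\pi^*=\pi^{\bar w}$, and abbreviate $\Err=\Err_{\bar w}(\pi)$ and $\Reg=\Reg_{\bar w}(\pi)$. Let $G_t$ and $b_t$ be as in Lemma \ref{lem:gap} for the pair $(\bar w,\pi)$.

\medskip\noindent\underline{Step 1.} By Lemma \ref{lem:gap}(i), $\ip{w}{Z}=0$. Summing \eqref{eq:adv} gives $X=X_1+X_2$, where
\begin{equation}\label{eq:split}
X_1=\sum_t\bar\beta_t\log\frac{\pi^*_t(a_t|s_t)}{\pi_t(a_t|s_t)},\qquad
X_2=G_0(s_0)+\sum_{t=1}^{T-1}\big(G_t(s_t)-PG_t(s_{t-1},a_{t-1})\big).
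\end{equation}
The terms of the last sum are martingale differences. By Lemma \ref{lem:gap}(ii), $\E_{\bar\pi}X_2=\Reg$ and $\E_{\bar\pi}X_1=\Err-\Err_{\bar w}(\pi^*)=\Err-\mathsf V$. This proves the identity.

\medskip\noindent\underline{Step 2.} Jensen's inequality and Lemma \ref{lem:ineq}(i) give
\[
\E_{\bar\pi}X_1^2\le2\sum_t\bar\beta_t\,\E_{\bar\pi}\Big[\log^2\frac{\bar\pi_t}{\pi_t}+\log^2\frac{\bar\pi_t}{\pi^*_t}\Big]\le4L(\Err+\mathsf V).
\]

\noindent\underline{Step 3.} By orthogonality of martingale differences, $\E_{\bar\pi}X_2^2\le\sum_t\E_{\bar\pi}G_t(s_t)^2$. Put $K_k=\E_{\bar\pi}\KL(\bar\pi_k(\cdot|s_k)\|\pi_k(\cdot|s_k))$. By the chain rule and data processing, the relative entropy between the laws of $s_t$ under $\bar\pi$ and under $\pi$ is at most $\sum_{k<t}K_k$. Lemmas \ref{lem:ineq}(ii) and \ref{lem:gap}(iii) then give
\[
\E_{\bar\pi}X_2^2\le2L\,\Reg+2L_0^2\sum_kK_k\sum_{t>k}b_t^2 .
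\]
Since $b_t\le1$, we have $\sum_{t>k}b_t^2\le\Lambda\sum_{t>k}\bar\beta_t\le\Lambda^2\bar\beta_k$. Thus $\E_{\bar\pi}X_2^2\le2L\,\Reg+2L^2\Err$. The claim follows from $X^2\le2X_1^2+2X_2^2$ and $L\ge2$.
\end{proof}

\subsection{Algorithm Design and Convergence}

Algorithm \ref{alg} feeds the direction $Z$ to the online Newton step \cite{HAK}. We write $\|v\|_H^2=v^\top Hv$. Each iteration needs one backward induction over the states reachable from the observed initial state, and one convex quadratic program in $p$ variables.

\begin{algorithm}[H]
\caption{Joint update of utility and discounting scheme}\label{alg}
\begin{algorithmic}[1]
\State Choose any $w_1\in\calW$ and $\delta\in(0,1]$. Set $\zeta=8L^2/\delta$ and $H_0=\zeta^2(8dB^2)^{-1}I_p$.
\For{$i=1,\dots,N$}
\State Observe a trajectory $\tau_i$. Compute $Z_i=Z(w_i,\tau_i)$ and $H_i=H_{i-1}+Z_iZ_i^\top$.
\State Let $w_{i+1}$ be the projection of $w_i+\zeta H_i^{-1}Z_i$ onto $\calW$ in the norm $\|\cdot\|_{H_i}$.
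\EndFor
\State Return $\hat w$, drawn uniformly from $w_1,\dots,w_N$, and the policy $\hat\pi=\pi^{\hat w}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global convergence]\label{thm:upper}
Let $\tau_1,\dots,\tau_N$ be independent trajectories of any policy $\bar\pi$. For every $\bar w\in\calW$,
\[
\E\big[\Err_{\bar w}(\hat\pi)+\Reg_{\bar w}(\hat\pi)\big]\le(1+2\delta)\,\Reg_{\bar w}(\bar\pi)+\frac{\varepsilon_N}{\delta},
\qquad \varepsilon_N=\frac{16L^2p\log(1+NT^3)}{N}.
\]
If $\bar w$ is the client's initial preference, the first term is $(1+2\delta)\VoC$. For a time-consistent or committed client and $\delta=1$, the bound is $\varepsilon_N$.
\end{theorem}

\begin{proof}
Let $X_i=\ip{\bar w-w_i}{Z_i}$. Projection does not increase the distance to $\bar w$, so
\[
\|w_{i+1}-\bar w\|_{H_i}^2\le\|w_i-\bar w\|_{H_{i-1}}^2+X_i^2-2\zeta X_i+\zeta^2Z_i^\top H_i^{-1}Z_i .
\]
We have $\|w_1-\bar w\|_{H_0}^2\le\zeta^2$ and
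\[
Z_i^\top H_i^{-1}Z_i=1-\frac{\det H_{i-1}}{\det H_i}\le\log\frac{\det H_i}{\det H_{i-1}} .
\]
By \eqref{eq:norms} and the inequality of arithmetic and geometric means,
\[
\log\frac{\det H_N}{\det H_0}\le p\log\Big(1+\frac{32NT^4L^2dB^2}{\zeta^2p}\Big)\le p\log(1+NT^3).
\]
Sum over $i$ and use $p\log(1+NT^3)\ge1$ to get
\[
2\zeta\sum_iX_i\le\sum_iX_i^2+2\zeta^2p\log(1+NT^3).
\]
The iterate $w_i$ is independent of $\tau_i$, so Proposition \ref{prop:field} applies conditionally on $w_i$. Take expectations, divide by $\zeta N$, and use $8L^2=\delta\zeta$. This gives
\[
(2-\delta)\,\E\,\calE(\hat w)\le(2+\delta)\mathsf V+\varepsilon_N/\delta .
\]
Finally, $2-\delta\ge1$ and $(2+\delta)/(2-\delta)\le1+2\delta$.
\end{proof}

\begin{remark}[Advice]
Take $\delta=N^{-1/2}$ and note that $J_{\bar w}(\hat\pi)-J_{\bar w}(\bar\pi)=\VoC-\Reg_{\bar w}(\hat\pi)$. The theorem gives
\[
\E\big[J_{\bar w}(\hat\pi)-J_{\bar w}(\bar\pi)\big]\ge\E\,\Err_{\bar w}(\hat\pi)-o(1).
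\]
Whatever the returned policy loses as a prediction of the client, it gains as advice to her initial self.
\end{remark}

\begin{remark}[Infinite horizon]
Suppose a consistent client has an infinite horizon, with $\sum_t\beta_t=1$ and $\sum_{k\ge t}\beta_k\le\Lambda\beta_t$. Exponential discounting is an example. Then $e_T=\sum_{t\ge T}\beta_t\le e^{-T/\Lambda}$, and the payoffs of two policies from date $T$ on differ by at most $L_0e_T$. Her optimality thus gives $\Reg_{\bar w}(\bar\pi)\le L_0e_T/(1-e_T)$ for the truncated and renormalized weights $\bar w$. With $T=\lceil\Lambda\log2N\rceil$ and $\delta=1$, Theorem \ref{thm:upper} bounds error and regret over the first $T$ dates by $O(\log^2N/N)$.
\end{remark}

To match the lower bounds below, we also record a first-order version that tolerates inexact expectations.

\begin{proposition}\label{prop:sq}
Let $w_1\in\calW$, and let $w_{i+1}$ be the Euclidean projection of $w_i+\zeta g_i$ onto $\calW$. Here $\zeta=B\sqrt d/(T^2L\sqrt N)$ and $\|g_i-\E_{\bar\pi}Z(w_i,\tau)\|_2\le\varepsilon\le1$. In the notation of Proposition \ref{prop:field},
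\[
\frac1N\sum_{i=1}^N\calE(w_i)\le\mathsf V+3B\sqrt d\,\Big(\frac{3T^2L}{\sqrt N}+\varepsilon\Big).
\]
\end{proposition}

\begin{proof}
As in \cite{Zinkevich}, sum the inequalities
\[
2\zeta\ip{\bar w-w_i}{g_i}\le\|w_i-\bar w\|_2^2-\|w_{i+1}-\bar w\|_2^2+\zeta^2\|g_i\|_2^2 .
\]
Then use $\|g_i\|_2\le3T^2L$, $\|w_i-\bar w\|_2\le3B\sqrt d$, and the identity in Proposition \ref{prop:field}.
\end{proof}

Each $g_i$ can be obtained from $p$ statistical queries. It can also be a rounded average over fresh trajectories, by Hoeffding's inequality; rare failures are harmless because $\calE\le2L$. Returning a random iterate therefore gives expected error at most $\VoC+\epsilon$ in time polynomial in the size and $1/\epsilon$, in finite precision.

\subsection{The Inverse Problem: Recovery of the Utility and the Discounting Scheme}

In this subsection the client is time consistent or committed, so $\bar\pi=\pi^{\bar w}$ for her initial preference $\bar w$. Let $\calS_t$ be the set of states reachable at date $t$, and put
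\[
\Sigma=\sum_t\E_{\bar\pi}\big[A^{\bar\pi}_t(s_t,a_t)A^{\bar\pi}_t(s_t,a_t)^\top\big].
\]

\begin{theorem}[Recovery]\label{thm:recovery}
Assume that
\begin{enumerate}
\item for each $t$, if $\ip{\theta}{\phi(s,a)}=f(s)-Pg(s,a)$ for some functions $f,g$ and all $s\in\calS_t$, $a\in\calA(s)$, with $g=0$ when $t=T-1$, then $\theta=0$;
\item for each $t<T-1$ there is $s\in\calS_t$ at which $a\mapsto PV^{\bar w}_{t+1}(s,a)$ is not constant.
\end{enumerate}
Then $\ker\Sigma=\R\bar w$. If $\kappa$ is the smallest positive eigenvalue of $\Sigma$, then Algorithm \ref{alg} with $\delta=1$ satisfies
\[
\E\|\hat w-\bar w\|_2^2\le\frac{36\,LTdB^2}{\kappa\,\min_t\bar\beta_t}\;\varepsilon_N .
\]
\end{theorem}

The first condition says that no utility in the class is a pure shaping term. With indicator features, one first normalizes the utility to vanish at one reward level and drops that feature. The second condition says that the future matters for some decision at each date before the last.

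\begin{proof}
\noindent\underline{Step 1.} Lemma \ref{lem:gap}(i) gives $\bar w\in\ker\Sigma$. Let $v=(\beta_t,m_t)_t\in\ker\Sigma$. After subtracting a multiple of $\bar w$ we may assume $\beta_{T-1}=0$, and we must show $v=0$. We have $\ip{v}{A^{\bar\pi}_t(s,a)}=0$ for $s\in\calS_t$ and $a\in\calA(s)$. Put $W_t=\ip{v}{\Psi^{\bar\pi}_t}$ and eliminate $\log\bar\pi_t$ by \eqref{eq:bellman}. This gives
\begin{equation}\label{eq:kernel}
\ip{m_t-\beta_t\bar\theta}{\phi}=\Big(W_t-\frac{\beta_t}{\bar\beta_t}V^{\bar w}_t\Big)-P\Big(W_{t+1}-\frac{\beta_t}{\bar\beta_t}V^{\bar w}_{t+1}\Big).
\end{equation}
By the first condition, $m_t=\beta_t\bar\theta$ for all $t$. Suppose that $t$ is the last date with $\beta_t\ne0$. Then $t<T-1$ and $W_{t+1}=0$, so \eqref{eq:kernel} makes $PV^{\bar w}_{t+1}(s,a)$ independent of $a$ on $\calS_t$. This contradicts the second condition. Hence $v=0$.

\medskip\noindent\underline{Step 2.} Let $w\in\calW$. Under $\bar\pi$ the vectors $A^{\bar\pi}_t(s_t,a_t)$ are martingale differences, so $w^\top\Sigma w=\E_{\bar\pi}\big(\sum_t\ip{w}{A^{\bar\pi}_t}\big)^2$. Apply \eqref{eq:adv} to the pair $(w,\bar\pi)$ and split the sum as in \eqref{eq:split}. The logarithmic part has second moment at most $2L\,\Err_w(\pi^w)$, by Lemma \ref{lem:ineq}(i). The other part has second moment at most $L\,\Reg_w(\bar\pi)=L\,\Err_w(\pi^w)$, by Lemma \ref{lem:gap}. Therefore
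\[
w^\top\Sigma w\le6L\,\Err_w(\pi^w)\le6L\,\Err_{\bar w}(\pi^w)/\min_t\bar\beta_t .
\]

\noindent\underline{Step 3.} Write $w=c\bar w+e$ with $e\perp\bar w$, so that $\|e\|_2^2\le w^\top\Sigma w/\kappa$. Summing the $\beta$-coordinates gives $|1-c|\le\sqrt T\|e\|_2$. Hence
\[
\|w-\bar w\|_2^2\le(1+\sqrt T\|\bar w\|_2)^2\|e\|_2^2\le6TdB^2\|e\|_2^2 .
\]
Take $w=\hat w$ and apply Theorem \ref{thm:upper}.
\end{proof}

The estimate $\hat w$ need not be separable. Without conditions such as the above, this cannot be avoided.

\begin{proposition}\label{prop:np}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in the size and $1/\epsilon$ returns, for every time-consistent client, a separable $\hat w\in\calW$ with $\E\,\Err_{\bar w}(\pi^{\hat w})\le\epsilon$.
\end{proposition}

\begin{proof}
Take an instance of one-in-three satisfiability without negations, which is NP-complete \cite{GJ}, with variables $1,\dots,n$. Let $T=d=n+1$, $B=2$, $\Lambda=2T$, and write $r_i=\beta_i/\beta_0$. The initial state is uniform on $M$ states. Each offers one choice, between a deterministic stream of features and the zero stream. Choose the streams so that, for separable weights, the log-odds are one third of
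\[
\theta_0,\qquad \theta_i+r_i\theta_0\ \text{ and }\ r_i\theta_i\quad(1\le i\le n),\qquad \theta_i+\theta_j+\theta_k\quad(\{i,j,k\}\text{ a clause}).
\]
Given a satisfying assignment, put $\theta_0=1$, $\theta_i=2$ for true variables, $\theta_i=1$ for false ones, and $r_i=2/\theta_i$. The four expressions then equal $1,3,2,4$. This client can therefore be simulated without knowing the assignment.

Run the algorithm with $\epsilon=c/(MT)$ for a small constant $c$. Since $\bar\beta_0\ge1/(2T)$, with probability at least $1/2$ the relative entropy at every initial state is at most $4c$. For small $c$, all the expressions are then as close as we wish to $1,3,2,4$. It follows that $\hat\theta_i(3-\hat\theta_i)$ is close to $2$, so $\hat\theta_i$ is within $1/10$ of $1$ or $2$. Each clause sum is within $1/10$ of $4$, so rounding gives a satisfying assignment.
\end{proof}

\section{Time-inconsistent Clients}\label{sec:lower}

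We now show that the term $\VoC$ in Theorem \ref{thm:upper} cannot be reduced. Throughout, $D$ is a fixed kernel with rational entries that is not time consistent. Hence there are dates $0<j<k$ for which the rates
\[
\rho=D(j,k),\qquad \rho'=D(0,k)/D(0,j)
\]
differ. These are the rates at which self $j$ and self $0$ trade utility between dates $j$ and $k$. Put $\omega=D(0,j)$ and $\sigma(u)=1/(1+e^{-u})$. Let $\kl$ denote relative entropy between Bernoulli laws.

\subsection{Preliminary Analysis}

The first lemma stores a vector in a concave utility, in such a way that publicly specified lotteries read off affine functions of it.

\begin{lemma}\label{lem:lottery}
Let $\xi\in[0,Q]^r$ with $Q\ge1$, and let $d=r+3$. Define $u_1=0$ and $u_{c+1}=u_c+3Q(d-c)$. For $K>0$ and $\Gamma\ge Ku_{d-1}$, define a utility on the consumption levels $0,\dots,d-1$ by
\[
U(0)=-\Gamma,\qquad U(1)=0,\qquad U(2)=Ku_2,\qquad U(i+2)=K(u_{i+2}+\xi_i)\quad(1\le i\le r).
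\]
Then $U$ is increasing and concave. Suppose that $y(\xi)=y_0+\sum_{i\ge1}y_i\xi_i$ satisfies
\[
\sum_{i\ge1}|y_i|\le\frac K{2d},\qquad |y_0|+Ku_{d-1}\le\frac\Gamma{2d}.
\]
Then there is a lottery, not depending on $\xi$, whose expected utility exceeds that of the uniform lottery by $y(\xi)$.
\end{lemma}

\begin{proof}
The increments of $u$ are at least $6Q$ and decrease in steps of $3Q$. The vector $\xi$ changes each increment by at most $Q$, and $\Gamma\ge Ku_2$. So the increments of $U$ are positive and non-increasing. Give level $c$ probability $1/d+v_c$, where
\[
v_{i+2}=\frac{y_i}K,\qquad v_2=0,\qquad v_0=\frac{\sum_{i\ge1}y_iu_{i+2}-y_0}{\Gamma},\qquad v_1=-v_0-\sum_{i\ge1}v_{i+2}.
\]
Then $\sum_cv_c=0$, $|v_c|\le1/d$, and $\sum_cv_cU(c)=y(\xi)$.
\end{proof}

For $x,z\in\{0,\dots,q-1\}^n$ and $F\subseteq\{0,\dots,nq^2\}$, define the bit
\[
f_z(x)=\mathbf 1\{\ip xz\in F\}.
\]
The next lemma is the core of the lower bound. The client's behavior depends on this bit and reveals essentially nothing else about $z$. In addition, her welfare loss is almost matched by the relative entropy between her two responses to the bit.

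\begin{lemma}[A contract problem]\label{lem:contract}
Let the client be naive or sophisticated, and let $\eta\in(0,1)$. There are constants $\lambda_0\in(0,1)$, $\lambda_1\in[0,1)$ and $v_*,c_0>0$ with
\begin{equation}\label{eq:match}
\kl(\lambda_1\|\lambda_0)>(1-\eta)v_*
\end{equation}
such that the following holds for all large $n$, all $2\le q\le n^3$ and all $F$. There is an MDP with initial states $x$, in which the client accepts or declines a contract at date $0$. It does not depend on $z$, and the part reachable from $x$ can be listed in time polynomial in $n$. For each $z$ there is an increasing concave utility of consumption $U_z$, bounded by a polynomial in $n$, such that given $s_0=x$:
\begin{enumerate}[(i)]
\item the law of the client's trajectory is within $e^{-c_0n}$ of $\mathbb Q_{f_z(x)}(\cdot|x)$ in total variation, where $\mathbb Q_b(\cdot|x)$ does not depend on $z$, can be sampled in polynomial time, and has acceptance probability $\lambda_b$;
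\item her loss $\max_\pi J_0(x,\pi)-J_0(x,\bar\pi)$ is within $e^{-c_0n}$ of $v_*f_z(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent\underline{Step 1: the environment.} Let $\xi$ list the numbers $z_i$ and $z_iz_{i'}$. Let $U_z$ be given by Lemma \ref{lem:lottery} with $Q=q^2$ and $r=n+n^2$. The gap $\Delta=U_z(2)-U_z(1)=Ku_2$ does not depend on $z$. For $l\in F$, the integer
\[
e_l=(\ip xz-l)^2
\]
is an affine function of $\xi$, with coefficients determined by $x,l$ and bounded by a polynomial in $n$. If $f_z(x)=1$, exactly one $e_l$ is zero. All other $e_l$ are at least $1$.

Fix an integer $g\ge1$ and let $n\ge g$. Define the following quantities according to the type.
\[
\begin{array}{l|ccc}
 & (\rho_1,\rho_2) & h_l & g_{\rm out}\\ \hline
\text{sophisticated} & (\rho,\rho') & n(1-2e_l) & -g\\
\text{naive} & (\rho',\rho) & g-ne_l & g
\end{array}
\]
Let $\varsigma$ be the sign of $\rho_2-\rho_1$, and put $Y_l=(h_l-\varsigma\Delta)/\rho_1$.

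The state records $x$ and the history. Choices occur only at dates $0$ and $j$, and consumption is $1$ except at dates $j$ and $k$. A client who accepts at date $0$ chooses at date $j$ between a default and the options $l\in F$.
\begin{itemize}
\item The default gives consumption $1$ at date $j$ if $\varsigma=1$, and $2$ if $\varsigma=-1$. It gives the uniform lottery at date $k$.
\item Option $l$ gives the other of the levels $1,2$ at date $j$. At date $k$ it gives the lottery of Lemma \ref{lem:lottery} for the affine function $Y_l$.
\item A client who declines gets the default consumption at date $j$. At date $k$ she gets the lottery for the constant function $g_{\rm out}/\rho'$.
\end{itemize}
Relative to the default, option $l$ is worth $\varsigma\Delta+\rho Y_l$ to self $j$ and $\omega(\varsigma\Delta+\rho'Y_l)$ to self $0$. Declining is worth $\omega g_{\rm out}$ to self $0$. Since $h_l\le n$, for large enough $K$ we have
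\begin{equation}\label{eq:values}
\varsigma\Delta+\rho_1Y_l=h_l,\qquad
\varsigma\Delta+\rho_2Y_l=\frac{\rho_2}{\rho_1}h_l-\Big|\frac{\rho_2}{\rho_1}-1\Big|\Delta\le-n .
\end{equation}
The non-constant coefficients of $Y_l$ do not involve $K$ or $\Gamma$. We can therefore choose first $K$ and then $\Gamma$, both polynomial in $n$, so that \eqref{eq:values} and the conditions of Lemma \ref{lem:lottery} hold for all $x$ and $l$.

Let $\nu$ be the client's actual choice law at date $j$ after accepting. Put $v(l)=\varsigma\Delta+\rho'Y_l$ and $v(\text{default})=0$. To self $0$, accepting is worth $\omega W^*$ with commitment and $\omega W$ in fact, where
\[
W^*=\log\sum_oe^{v(o)},\qquad W=\sum_o\nu(o)\big(v(o)-\log\nu(o)\big).
\]
Below, $\approx$ means equality up to $e^{-\Omega(n)}$, uniformly in $x,z,q,F$. Both $|F|$ and $|v(l)|$ are polynomially bounded. So if every option is worth at most $-n$ to self $j$, then $\nu(\text{default})\approx1$ and $W\approx0$. We let $\mathbb Q_b$ accept with probability $\lambda_b$ and then take the default.

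\medskip\noindent\underline{Step 2: the sophisticated client.} By \eqref{eq:values}, option $l$ is worth $h_l$ to self $j$, while $v(l)\le-n$. Hence $W^*\approx0$. The client accepts with probability $\sigma(\omega(W+g))$, and her loss is
\[
\log\big(1+e^{\omega(W^*+g)}\big)-\log\big(1+e^{\omega(W+g)}\big).
\]
If $f_z(x)=0$, all $h_l\le-n$. She then accepts with probability $\approx\lambda_0:=\sigma(\omega g)$, takes the default with probability $\approx1$, and has loss $\approx0$.

If $f_z(x)=1$, some $h_l$ equals $n$, so $\nu(\text{default})\le e^{-n}$. For large $n$,
\[
W\le-n(1-e^{-n})+\log(|F|+1)\le-n/2 .
\]
She accepts with probability $\approx\lambda_1:=0$, so the tempting option is almost never observed. Her loss is $\approx v_*:=\log(1+e^{\omega g})$. This proves (i) and (ii). Moreover $\kl(0\|\lambda_0)=-\log(1-\lambda_0)=v_*$, so \eqref{eq:match} holds for any $g$.

\medskip\noindent\underline{Step 3: the naive client.} By \eqref{eq:values}, every option is worth at most $-n$ to self $j$. She takes the default with probability $\approx1$, and $W\approx0$. Self $0$ plans with $v(l)=g-ne_l$, so $W^*\approx f_z(x)\log(1+e^g)$. She accepts with probability $\sigma(\omega(W^*-g))\approx\lambda_{f_z(x)}$, where
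\[
\lambda_0=\sigma(-\omega g)\le e^{-\omega g},\qquad \lambda_1=\sigma\big(\omega\log(1+e^{-g})\big)\in[\tfrac12,1).
\]
Her decision at date $0$ is the committed one. Her loss is therefore the acceptance probability times $\omega(W^*-W)$. This is $\approx v_*f_z(x)$, with
\[
v_*:=\lambda_1\omega\log(1+e^g)\le\lambda_1\omega(g+1).
\]
Finally, $\kl(\lambda_1\|\lambda_0)\ge\lambda_1\log(1/\lambda_0)-\log2\ge\lambda_1\omega g-\log2$. So \eqref{eq:match} holds once $g$ is a large enough constant.
\end{proof}

\subsection{The Computational Lower Bound}

We use Regev's public-key encryption scheme \cite[Section 5]{Regev}, with prime modulus $q=O(n^2)$ and noise rate of order $1/(\sqrt n\log^2n)$. Our $n$ is his dimension plus one, and his secret $\mathbf s$ corresponds to $z=(-\mathbf s,1)\bmod q$. The scheme has the following properties.
\begin{enumerate}[(R1)]
\item Given the public key, a bit $b$ is encrypted in polynomial time as a random vector $x\in\mathbb Z_q^n$.
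\item Except with negligible probability over keys and encryption, $b=1$ exactly when $\ip xz$ is closer to $\lfloor q/2\rfloor$ than to $0$ modulo $q$.
\item If LWE with these parameters is hard, no randomized polynomial-time algorithm that is given the public key distinguishes encryptions of $0$ and $1$ with non-negligible advantage.
\end{enumerate}
Hardness of LWE means that noisy random linear equations modulo $q$ cannot be distinguished from uniform ones in polynomial time with non-negligible advantage. By \cite{Regev}, it follows from the worst-case quantum hardness of standard lattice approximation problems.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $D$ be a rational kernel that is not time consistent, let the client be naive or sophisticated, and let $\eta\in(0,1)$. There are constants $c,v>0$ and two sequences of random instances of size polynomial in $n$ with the following properties. In both, the utility is an increasing concave function of consumption, and $\E\,\VoC\to v$. For all large $n$, the inequality
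\begin{equation}\label{eq:lower}
\E\,\Err_{\bar w}(\hat\pi)\ge(1-\eta)\,\E\,\VoC
\end{equation}
holds
\begin{enumerate}[(a)]
\item on the first sequence, for every statistical query algorithm that makes at most $2^{cn}$ queries of tolerance $2^{-cn}$, with suitable answers within that tolerance;
\item on the second sequence, for every randomized polynomial-time algorithm, if LWE is hard.
\end{enumerate}
The algorithm may know $D$ and the type, and $\hat\pi$ need not be of the form $\pi^w$.
\end{theorem}

\begin{proof}
\noindent\underline{Step 1: reduction to a correlation.} Take the constants of Lemma \ref{lem:contract}. For $\alpha\in(0,\frac12]$ let
\[
I=\min_{y\in[0,1]}\big\{(1-\alpha)\,\kl(\lambda_0\|y)+\alpha\,\kl(\lambda_1\|y)\big\}.
\]
The minimizer is $(1-\alpha)\lambda_0+\alpha\lambda_1$, which tends to $\lambda_0$ as $\alpha\to0$. Hence $\liminf_{\alpha\to0}I/\alpha\ge\kl(\lambda_1\|\lambda_0)$. By \eqref{eq:match} we can fix $\alpha=1/q_0$, with $q_0$ prime, such that
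\begin{equation}\label{eq:I}
I>(1-\eta)\alpha v_* .
\end{equation}
Put $\ell_b(y)=\min\{\kl(\lambda_b\|y),I/\alpha\}$. Then $(1-\alpha)\ell_0(y)+\alpha\ell_1(y)\ge I$ for every $y$, because a truncated term alone contributes at least $I$.

Let $y(x)$ be the acceptance probability under $\hat\pi$. The client's acceptance probability is $\lambda=\lambda_b+o(1)$, with $b=f_z(x)$. Now $\kl(\lambda\|y)$ equals $-\lambda\log y-(1-\lambda)\log(1-y)$ minus the binary entropy of $\lambda$, and both logarithmic terms are non-negative. Hence, uniformly in $y$,
\[
\kl(\lambda\|y)\ge(1-o(1))\,\kl(\lambda_b\|y)-o(1)\ge\ell_b(y)-o(1).
\]
Put $h(x)=\ell_1(y(x))-\ell_0(y(x))$, so that $|h|\le I/\alpha$. Keep only date $0$ in the prediction error, and write $\ell_b=(1-\alpha)\ell_0+\alpha\ell_1+(b-\alpha)(\ell_1-\ell_0)$. We obtain
\begin{equation}\label{eq:corr}
\E\,\Err_{\bar w}(\hat\pi)\ge\bar\beta_0\Big(I+\E\big[(f_z(x)-\alpha)h(x)\big]\Big)-o(1),
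\end{equation}
where $x$ is a fresh initial state.

In both sequences below, $\mathbb P(f_z(x)=1)\to\alpha$. By Lemma \ref{lem:contract}(ii), $\E\,\VoC\to v:=\bar\beta_0\alpha v_*$. In view of \eqref{eq:I}, it remains to show that the correlation in \eqref{eq:corr} tends to zero.

\medskip\noindent\underline{Step 2: statistical queries.} Let $q=q_0$ and let $F$ consist of the multiples of $q$. Let $x$ be uniform, and let $z$ be uniform among the $q^{n-1}$ vectors with $z_n=1$. Any two such $z$ are linearly independent modulo $q$. Thus the functions $\chi_z=f_z-\alpha$ are centered and pairwise orthogonal, with norm at most $1$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\sum_z\big(\E_x[\chi_z(x)u(x)]\big)^2\le\|u\|_\infty^2\qquad\text{for every function }u .
\end{equation}
For a query $\varphi$, let $\varphi_b(x)$ be its mean under $\mathbb Q_b(\cdot|x)$. By Lemma \ref{lem:contract}(i), its true mean is
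\[
\E_x[(1-\alpha)\varphi_0+\alpha\varphi_1]+\E_x[\chi_z(\varphi_1-\varphi_0)]+O(e^{-c_0n}).
\]
The first term does not depend on $z$. Answer with this term whenever it is within the tolerance, and with the true mean otherwise.

Take $c<\min\{1/3,c_0\}$. For large $n$, \eqref{eq:bessel} shows that the first term is a valid answer for all but $16\cdot2^{2cn}$ values of $z$. Fix the algorithm's random bits and consider the run in which every query is answered by its first term. This is the actual run for all but $16\cdot2^{3cn}=o(q^{n-1})$ values of $z$. Its function $h$ does not depend on $z$. By \eqref{eq:bessel}, the average over $z$ of $|\E_x[\chi_zh]|$ is at most $(I/\alpha)q^{-(n-1)/2}$. The exceptional $z$ contribute $o(1)$, since $h$ is always bounded. This proves (a).

\medskip\noindent\underline{Step 3: polynomial-time algorithms.} Generate keys for Regev's scheme and let $z$ be the secret. Let $F$ consist of the integers whose residue decrypts to $1$. The initial state is an encryption of a random bit $b$ with $\mathbb P(b=1)=\alpha$. This environment is determined by the public key. By (R2), $f_z(x)=b$ except with negligible probability.

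The client can now be simulated from the public key alone: draw $b$, encrypt it as $x$, and sample from $\mathbb Q_b(\cdot|x)$. By Lemma \ref{lem:contract}(i), for polynomially many trajectories this changes the joint law of keys and data by a negligible amount. Run the algorithm on simulated data and form the bounded, efficiently computable function $h$. For a fresh pair $(b,x)$, the correlation in \eqref{eq:corr} equals
\[
\alpha(1-\alpha)\big(\E[h(x)\mid b=1]-\E[h(x)\mid b=0]\big)+o(1).
\]
Consider the test that outputs $1$ with probability $\frac12+\alpha h(x)/(2I)$. It uses only the public key and the ciphertext, and runs in polynomial time. By (R3), the difference of conditional means is negligible. This proves (b).
\end{proof}

\begin{corollary}[The exact threshold]\label{cor:main}
Fix a rational kernel $D$ and a type, naive or sophisticated. Call $C\ge0$ attainable if some algorithm, running in time polynomial in the size and $1/\epsilon$, guarantees
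\[
\E\,\Err_{\bar w}(\hat\pi)\le C\cdot\VoC+\epsilon
\]
on every instance with this kernel and type. If $D$ is time consistent, $C=0$ is attainable. If $D$ is not time consistent and LWE is hard, the smallest attainable constant is $C=1$. The same statements hold unconditionally for statistical query algorithms with polynomially many queries of inverse-polynomial tolerance.
\end{corollary}

\begin{proof}
Proposition \ref{prop:sq} attains $C=1$, and $\VoC=0$ for a consistent kernel. For an inconsistent kernel and $C<1$, apply Theorem \ref{thm:lower} with $\eta<1-C$ and take $\epsilon<(1-\eta-C)v$.
\end{proof}

\begin{remark}[The data are sufficient]
The hard instances have at most $q^n$ candidate utilities. By the chain rule for relative entropy, the expected errors of the Bayesian predictor with a uniform prior sum to at most $n\log q$ over all sample sizes. So $O(n\log q/\epsilon)$ trajectories give error $\epsilon$ when computation is unrestricted.
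\end{remark}

\begin{remark}[Commitment restores tractability]
A committed client has $\VoC=0$ for every kernel. If the same client can bind her later selves and is observed doing so, Theorem \ref{thm:upper} applies with error $\varepsilon_N$, even in the environments of Theorem \ref{thm:lower}.
\end{remark}

\end{document}
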